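\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\begin{document}

\title{Optimal Spreading in a MIMO-CDMA Channel:\\
Order of the Asymptotic Limits and Lower Bounds on Users and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a MIMO-CDMA uplink with $K$ users and $N$ receive antennas whose
spreading sequences are optimized for each fading realization. The data and
steering matrices are Gaussian, the numbers of transmit antennas and scatterers
are proportional to $N$, and the load $\beta>1$ is fixed. We prove that the
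many-user and many-antenna limits do not commute. If $K=o(N^2)$, channel
knowledge asymptotically gives no gain. If the many-user limit is taken first
and the load is high, it removes the entire loss caused by spreading, fading and
limited scattering. We show that $e^{\Theta(N^2)}$ users are necessary and
sufficient to approach this optimum, with no restriction on the sequences. For
full-rank channels and large integer loads, the smallest loss attainable with
$B$ nats of feedback per user is asymptotically $\Theta(e^{-2\beta B/N^2})$ when
$B/N^2$ is fixed.
\end{abstract}

\section{Introduction}
Code-division multiple access (CDMA) separates users by their spreading
sequences, and multiple-input multiple-output (MIMO) transmission separates them
in space. The combination, MIMO-CDMA, was analyzed for random spreading by
Mantravadi et al.\ \cite{MVV}. Takeuchi and Tanaka \cite{TT} used the replica
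method to obtain its spectral efficiency when the number of scatterers is
limited. They let the number $K$ of users grow first and the number $N$ of
antennas second, and remarked without proof that the order matters.

Our aim is to determine how far that spectral efficiency can be raised by
choosing the sequences with knowledge of the channels, and how many users this
takes. For a single antenna the optimal sequences were found by Rupf and Massey
\cite{RM} and by Viswanath and Anantharam \cite{VA}. Their solutions do not
apply here, because one sequence must serve all antennas of a user.

The closest earlier work concerns scheduling and limited feedback. Hochwald et
al.\ \cite{HMT} showed that many antennas reduce the benefit of scheduling.
Sharif and Hassibi \cite{SH} and Yoo and Goldsmith \cite{YG} exploited a large
population to find spatially compatible users. Santipach and Honig \cite{SaH}
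and Jindal \cite{J} analyzed the selection of signatures and beams from finite
codebooks. For a finite codebook, a converse follows from a union bound.
Unrestricted sequences, however, have order $K^2$ parameters, while the fading
contains only order $KN^2$ random variables. The union bound therefore stops at
$K\approx N^2$.

In this paper we prove that the relevant scale is $\ln K\approx N^2$. We assume
Gaussian data, Gaussian steering matrices, unit attenuation, fixed ratios of
antennas and scatterers, and a fixed load $\beta>1$. We find the optimum for
$K=o(N^2)$ (Theorem~\ref{th:blind}) and construct sequences that exceed it
(Theorem~\ref{th:many}). Thus the order of the limits matters for optimal
spreading; we make no such claim for random spreading. Our main result is a
lower bound for arbitrary sequences (Theorem~\ref{th:users}). It shows that the
$e^{\Theta(N^2)}$ users of the construction are necessary, at every
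signal-to-noise ratio (SNR) if the load is high and at every load if the SNR is
low. Finally, for full-rank channels and large integer loads, we determine the
tradeoff between loss and feedback up to a constant factor
(Theorem~\ref{th:feedback}).

\section{Model}
The signal received in chip $l=1,\ldots,L$ is
\begin{equation}
y_l=\sum_{k=1}^K s_{lk}H_kx_k+n_l,\qquad H_k=\Phi_k^*\Theta_k .
\end{equation}
Here $x_k\sim\mathcal{CN}(0,PI_M)$ and $n_l\sim\mathcal{CN}(0,\sigma^2I_N)$. The
$S\times N$ matrix $\Phi_k$ and the $S\times M$ matrix $\Theta_k$ have entries
$\mathcal{CN}(0,1/N)$ and $\mathcal{CN}(0,1/S)$. All these variables are
independent. This is the fading model of \cite{TT,M} with $S$ scatterers of unit
attenuation. We fix
\[
\beta=K/L>1,\qquad \mu=M/N,\qquad \rho=S/N,\qquad p=P/\sigma^2,
\]
and consider only sizes with these ratios.

The $L\times K$ spreading matrix $\cS$ has unit columns $s_k\in\mathbb C^L$, and
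may depend on all the channels. It is called a tight frame if
$\cS\cS^*=\beta I$. Rows of a Fourier matrix give a tight frame for any
$K\ge L$. Put
\[
W_k=H_kH_k^*,\qquad \bR=\sum_k s_ks_k^*\otimes W_k,\qquad F=\ln\det(I+p\bR).
\]
The optimal spectral efficiency, in nats per chip and receive antenna, is
\[
\cC_{K,N}=\frac1{LN}\E\max_{\cS}F .
\]
We write $\cC_{K,N}(B)$ when the maximum is restricted to a fixed codebook of at
most $e^{KB}$ matrices and the supremum is taken over codebooks. Gaussian data
maximize mutual information, so all our converses also hold for other data with
the same covariance.

For a positive definite matrix $Y$ let $D(Y)=\tr(Y-I)-\ln\det Y\ge0$. Define
\[
\cC_0=\ln(1+\beta\mu p),\qquad \bar p=\frac p{1+\beta\mu p},\qquad
\bY=I+\bar p(\bR-\beta\mu I).
\]
The trace $\tr\bR=\sum_k\tr W_k$ does not depend on $\cS$ and has mean
$\beta\mu LN$. Hence every rule for choosing $\cS$ satisfies
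\begin{equation}\label{loss}
\cC_0-\frac{\E F}{LN}=\frac{\E D(\bY)}{LN}\ge0 .
\end{equation}
We call this quantity the loss.

The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and
$\|\cdot\|_2$. Unless stated otherwise, positive constants $c,C$ may depend on
$\beta,\mu,\rho,p$. The symbol $o(\cdot)$ refers to $N\to\infty$ and is uniform
in $K$ and in the rule.

We use some standard properties of the fading. The eigenvalue distribution of
$W_k$ converges to a law $\nu$ with mean $\mu$ and variance
$v=\mu+\mu^2/\rho$ \cite{M}. The moments of $\|W_k\|$ are bounded, and there is
$\Delta=\Delta(\mu,\rho)$ with $\Pr(\|W_k\|\le\Delta)\to1$. The eigenvector
matrix $U_k$ may be taken Haar distributed and independent of the eigenvalues.
Fix deterministic matrices
$\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_N)$ with
$\Delta\ge\lambda_1>\cdots>\lambda_N\ge0$, trace $\mu N$, and limiting
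distribution $\nu$. Then
\begin{equation}\label{replace}
\E\|W_k-U_k\Lambda U_k^*\|_1=o(N).
\end{equation}
The function $F$ is $p$-Lipschitz in $\bR$ for the trace norm. Replacing every
$W_k$ by $U_k\Lambda U_k^*$ therefore changes each spectral efficiency by $o(1)$.

\section{Analysis of the Many-Antenna Limit}\label{sec:blind}
Let $w(x)=(\mu-x)(1-x/\rho)$, and let $x_*$ be the unique solution of
\begin{equation}\label{fixed}
x=p(1-\beta x)w(x),\qquad 0<x<\min\{1/\beta,\mu,\rho\}.
\end{equation}
Put $d=pw(x_*)$, so that $x_*=d/(1+\beta d)$, and define
\begin{equation}\label{C1}
\cC_1=\ln(1+\beta d)+\beta J,\qquad J=\int_0^{x_*}\ln\frac{w(x)}{w(x_*)}\,dx .
\end{equation}

We first fix $\cS$ and evaluate an expected determinant, as in finite free
probability \cite{MSS}. The Cauchy--Binet formula gives, for the $n$th exterior
power,
\[
\E\,{\textstyle\bigwedge^n}W_k=a_nI,\qquad a_n=\prod_{0\le j<n}w(j/N).
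\]
Expand
$\det(I+\sum_kd_ks_ks_k^*)^N=\sum_{\mathbf n}\omega_{\mathbf n}\prod_kd_k^{n_k}$.
The coefficients $\omega_{\mathbf n}$ are nonnegative, again by Cauchy--Binet.
The determinant $e^F$ is linear in $\bigoplus_n\bigwedge^nW_k$ for each $k$.
Comparison with the case $pW_k=d_kI$ thus yields
\begin{equation}\label{annealed}
\E e^F=\sum_{\mathbf n}\omega_{\mathbf n}d^{\sum_kn_k}
\prod_k\frac{a_{n_k}}{w(x_*)^{n_k}} .
\end{equation}
Since $w$ decreases until its first zero, each factor in the last product is at
most $e^{NJ+C}$. Also $\det(I+d\cS\cS^*)\le(1+\beta d)^L$. Jensen's inequality
gives
\begin{equation}\label{blindupper}
\E F\le LN\cC_1+CK .
\end{equation}

Suppose now that $\cS$ is a tight frame of fixed size. The weights
$\omega_{\mathbf n}d^{\sum n_k}/(1+\beta d)^{LN}$ form the law of a sum of $N$
i.i.d.\ vectors in $\{0,1\}^K$. The $k$th coordinate of each vector has mean
$d\,s_k^*(I+d\cS\cS^*)^{-1}s_k=x_*$. By the law of large numbers, most of the
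weight lies on $n_k=x_*N+o(N)$, where each factor equals $e^{NJ+o(N)}$. Hence
$\ln\E e^F=LN(\cC_1+o(1))$.

Next we bound the fluctuations for any fixed $\cS$. Let $\mathcal A$ be the
matrix with column blocks $s_k\otimes H_k$. The gradient of $F$ with respect to
$\mathcal A$ is $2p(I+p\mathcal A\mathcal A^*)^{-1}\mathcal A$, whose operator
norm is at most $\sqrt p$. The gradient with respect to $H_k$ is a compression
of it. Let $\zeta$ be the vector of the $O(KN^2)$ standard real Gaussian
variables that define the steering matrices. The chain rule gives
\[
\|\nabla_\zeta F\|^2\le\frac CN\sum_k\bigl(\|\Phi_k\|_2^2+\|\Theta_k\|_2^2\bigr)
\le\frac{C\|\zeta\|^2}{N^2}.
\]
The Maurey--Pisier inequality \cite{P} states that
$\E e^{\theta(F-\E F)}\le\E e^{\pi^2\theta^2\|\nabla_\zeta F\|^2/8}$. Therefore
\begin{equation}\label{mgf}
\E e^{\theta(F-\E F)}\le e^{C\theta^2K},\qquad 0\le\theta\le cN .
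\end{equation}
With $\theta=1$ we find that every tight frame of fixed size has
$\E F=LN(\cC_1+o(1))$. Direct sums of one such frame attain this value for all
$K$.

For a codebook of size $e^{KB}$, (\ref{mgf}) gives
$\E\max(F-\E F)\le KB/\theta+C\theta K$. We take $\theta=\sqrt{1+B}$ when this is
at most $cN$, and otherwise use the bound $\cC_0$. Lastly, rounding each $s_k$ to
a $\delta$-net of the unit sphere costs $B=2L\ln(3/\delta)$ and changes $F$ by
at most $2p\delta\sum_k\tr W_k$. If $K=o(N^2)$, we let $N\to\infty$ and then
$\delta\to0$. We have proved the following.

\begin{theorem}\label{th:blind}
For all $K$ and $B\ge0$,
\[
\cC_1-o(1)\le\cC_{K,N}(B)\le\cC_1+\frac{C\sqrt{1+B}}N .
\]
If $K=o(N^2)$, then $\cC_{K,N}\to\cC_1$.
\end{theorem}

In particular, reassigning any fixed set of $K$ sequences among the users cannot
exceed $\cC_1+o(1)$ when $\ln K=o(N^2)$.

For later use, a fixed tight frame has
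$\E\|\bR-\beta\mu I\|_2^2=KN(v+o(1))$. The second derivative of $\ln(1+px)$ is
at least $-p^2$, so
\begin{equation}\label{blindloss}
\cC_0-\cC_1\le\beta vp^2/2 .
\end{equation}

\section{Analysis of the Many-User Limit}
We first show that selecting users is as good as rotating their channels.
Consider a block of $g$ users and $\ell=g/\beta$ chips, with $g$ fixed. Choose
its sequences and any unitaries $V_1,\ldots,V_g$. Let $F_0$ be the value of $F$
for this block when $W_j=V_j\Lambda V_j^*$.

Partition the unitary group into at most $T=(C/\delta)^{2N^2}$ cells of
operator-norm diameter at most $\delta$. Form $g$ classes of
$n=\lfloor K/g\rfloor$ users. Label user $k$ of class $j$ by the cell containing
$U_kV_j^*$. The labels have the same law in every class. Now form blocks by
taking one user from each class, all with the same label. A cell of probability
$\alpha$ yields on average at least $n\alpha-g\sqrt{n\alpha}$ blocks. The
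expected number of blocks is thus at least $n-g\sqrt{nT}$.

Give each block its own $\ell$ chips. The remaining users receive arbitrary
sequences, which cannot decrease $F$. Within a block, the matrices
$U_k\Lambda U_k^*$ agree with a common rotation of the $V_j\Lambda V_j^*$ up to
$2\delta\Delta$ in norm. A common rotation does not change $F_0$. By
(\ref{replace}), there is a constant $C_\delta$ such that
\begin{equation}\label{select}
\cC_{K,N}\ge\frac{F_0}{\ell N}-C\delta-o(1)
\qquad\text{if }\ln K\ge C_\delta N^2 .
\end{equation}

We next find rotations that improve on $\cC_1$ at every load. Let the block use
a tight frame $\sqrt\beta\,Q$, where $Q$ has columns $q_j$, and put
$A_j=I+\beta pV_j\Lambda V_j^*$. Then $I+p\bR=\sum_jq_jq_j^*\otimes A_j$. Take
$g$ even. If $\beta\ge2$, choose $Q$ with its columns equal in pairs.

If $\beta<2$, first choose a $(g-\ell)\times g$ matrix $Q'$ with orthonormal
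rows, whose columns $q_j'$ have equal norms and are equal in pairs. Let $Q$
complete it to a unitary matrix. Then $\sqrt\beta\,Q$ is a tight frame, and
Jacobi's identity gives
\[
\det\sum_jq_jq_j^*\otimes A_j
=\Bigl(\prod_j\det A_j\Bigr)\det\sum_jq_j'q_j'^*\otimes A_j^{-1}.
\]
In both cases, up to a term independent of the rotations,
\[
F_0=\ln\det\sum_{i\le g/2}f_if_i^*\otimes X_i,\qquad
X_i=V_{2i-1}\tilde\Lambda V_{2i-1}^*+V_{2i}\tilde\Lambda V_{2i}^* .
\]
Here the $f_i$ are fixed nonzero vectors and
$\tilde\Lambda=(I+\beta p\Lambda)^{\pm1}$. For independent Haar rotations,
Section~\ref{sec:blind} and (\ref{replace}) give $\E F_0=\ell N(\cC_1+o(1))$.

Let $X^\circ$ be diagonal with entries $\tilde\lambda_a+\tilde\lambda_{N+1-a}$.
By Lidskii's theorem \cite{B}, this vector is majorized by the spectrum of
$X_i$, and so is an average of permutations of that spectrum. We can therefore
couple each $X_i$ with a Haar rotation $X_i'$ of $X^\circ$, independently over
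$i$, so that $\E[X_i\mid X_i']=X_i'$. Each value of $X_i'$ is itself a sum of two
rotations of $\tilde\Lambda$.

The function $\ln\det$ is strongly concave in the Frobenius norm on positive
matrices of bounded norm. The differences $X_i-X_i'$ are conditionally
independent and centered. Replacing all $X_i$ by $X_i'$ thus increases $\E F_0$
by at least a constant times
\[
\E\|X_1-X_1'\|_2^2=\E\|X_1\|_2^2-\|X^\circ\|_2^2
=\frac1N\sum_{a,a'}|\tilde\lambda_a-\tilde\lambda_{a'}|\,
|\tilde\lambda_{N+1-a}-\tilde\lambda_{N+1-a'}| .
\]
Since $\nu$ is not a point mass, the terms with $a\le cN$ and $a'\ge(1-c)N$
contribute at least $cp^2N$. Hence some rotations satisfy
\begin{equation}\label{strict}
F_0/(\ell N)\ge\cC_1+c_0p^2-o(1).
\end{equation}
All constants in this step are uniform for $p\le1$, so $c_0>0$ may be taken
independent of $p$ in that range.

At high load the loss can be removed completely. We use the solution of Horn's
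problem, which has been applied in a similar way to sums of projections
\cite{BLR}. For $A\subset\{1,\ldots,N\}$, let $\chi(A)$ count the pairs $a<a'$
with $a\in A$ and $a'\notin A$. Let $x^0,\ldots,x^m\in\mathbb R^N$ be
nonincreasing vectors, each with zero sum. By Klyachko's theorem \cite{K,F},
there are Hermitian matrices with these spectra and sum zero, provided that
\begin{equation}\label{horn}
\sum_{j=0}^m\sum_{a\in A_j}x^j_a\le0\quad\text{whenever}\quad
0<|A_0|=\cdots=|A_m|=n<N,\quad\sum_j\chi(A_j)\le n(N-n).
\end{equation}
Indeed, the theorem requires the inequality only when the associated Schubert
classes have nonzero product, and $\chi(A_j)$ is the codimension of the $j$th
class.

Let $\Gamma=\iint|x-x'|\,d\nu(x)\,d\nu(x')>0$, and fix an integer
\begin{equation}\label{b}
b>4\Delta/\Gamma .
\end{equation}
It depends only on $\mu$ and $\rho$. Let $x^1=\cdots=x^m$ be the spectrum of
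$\Lambda-\mu I$. Let $x^0$ be the spectrum of $-Y$, where $Y$ is traceless and
$\|Y\|\le\Delta$. For any $x$ with zero sum,
\[
N\sum_{a\in A}x_a=\sum_{a\in A,\,a'\notin A}(x_a-x_{a'}),
\]
and at most $\chi(A)$ terms are positive. For $x^0$ the right side is at most
$2\Delta\chi(A)$. For the other vectors it is at most
$2\Delta\chi(A)-\sum_{a\in A,a'\notin A}|\lambda_a-\lambda_{a'}|$.

By the triangle inequality, the mean of $|\lambda_a-\lambda_{a'}|$ within $A$, or
within its complement, is at most twice the mean across the two sets. The mean
across is therefore at least $\Gamma/2-o(1)$. So $N$ times the sum in
(\ref{horn}) is at most $[2\Delta-m(\Gamma/2-o(1))]\,n(N-n)$, which is negative
for $m\ge b$. This proves the next lemma.

\begin{lemma}\label{lem:sum}
For large $N$ and $m\ge b$, every traceless Hermitian $Y$ with $\|Y\|\le\Delta$
is a sum of $m$ unitary conjugates of $\Lambda-\mu I$.
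\end{lemma}

With $Y=0$ we obtain $b$ rotations such that $\sum_jV_j\Lambda V_j^*=b\mu I$. If
$\beta\ge b$, take a tight frame of $\beta\ell/b$ sequences of a suitable length
$\ell$, and let each sequence be shared by $b$ such users. Then
$\bR=\beta\mu I$ and $F_0=\ell N\cC_0$. Combining this with (\ref{select}) and
(\ref{strict}), we arrive at the following.

\begin{theorem}\label{th:many}
For every $\epsilon>0$ there is $\kappa<\infty$ such that, for large $N$ and
$\ln K\ge\kappa N^2$,
\[
\cC_{K,N}\ge\cC_1+c_0p^2-\epsilon .
\]
If $\beta\ge b$, then also $\cC_{K,N}\ge\cC_0-\epsilon$.
\end{theorem}

Direct sums show that $K\cC_{K,N}$ is superadditive, so $\lim_K\cC_{K,N}$ exists.
Theorems~\ref{th:blind} and~\ref{th:many} give, for every $\beta>1$,
\[
\lim_{K\to\infty}\lim_{N\to\infty}\cC_{K,N}=\cC_1
<\liminf_{N\to\infty}\lim_{K\to\infty}\cC_{K,N}.
\]
For $\beta\ge b$ the right side is $\cC_0$, which does not depend on the number
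of scatterers.

\section{Lower Bound on the Number of Users}
We now treat arbitrary sequences without a union bound over $\cS$. The idea is
to test $\bY$ against a matrix whose correlation with $\bY$ involves only pairs
of users.

For Hermitian $\bZ\prec I$, the inequality
$D((I-\bZ)^{1/2}\bY(I-\bZ)^{1/2})\ge0$ reads
\begin{equation}\label{dual}
D(\bY)\ge\bar p\tr[\bZ(\bR-\beta\mu I)]+\tr[\bZ+\ln(I-\bZ)].
\end{equation}
We bound the last term using
\begin{equation}\label{scalar}
x+\ln(1-x)\ge-\frac{x^2}{2(1-\theta)},\qquad x\le\theta,\quad 0\le\theta<1 .
\end{equation}

Let $Z_k=W_k-N^{-1}(\tr W_k)I$ if $\|W_k\|\le\Delta$, and $Z_k=0$ otherwise.
Then $Z_k$ is traceless, $\|Z_k\|\le\Delta$, $\tr Z_kW_k=\tr Z_k^2$, and
\begin{equation}\label{typical}
\E|\tr Z_k^2-Nv|+\E|\tr W_k-N\mu|=o(N).
\end{equation}
For $k\ne j$, the function $U_k\mapsto\tr Z_kW_j$ has mean zero and Lipschitz
constant $2\Delta\|W_j\|_2$ in the Frobenius norm. A function of a Haar unitary
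with Lipschitz constant $a$ is sub-Gaussian with variance parameter $O(a^2/N)$
\cite{Me}. Thus
\begin{equation}\label{pair}
\eta_j=\max_{k\ne j}|\tr Z_kW_j|\quad\text{satisfies}\quad
\E\eta_j\le C(\mu,\rho)\sqrt{\ln K}.
\end{equation}
Also $|\tr Z_kZ_j|\le\eta_j$ for $k\ne j$. None of these quantities involves
$\cS$.

The matrix $\cS\cS^*$ may have large eigenvalues, which we treat separately. Put
$R_0=\max\{8,16v/\mu^2\}$. Let $\Pi$ project onto the eigenspaces of $\cS\cS^*$
with eigenvalue at most $R_0\beta$, and let $n$ be the rank of $I-\Pi$. Write
$u_k=\Pi s_k$. Then
\begin{equation}\label{trim}
\sum_ku_ku_k^*\preceq R_0\beta I,\qquad
\Xi:=\sum_k(1-\|u_k\|^2)\ge R_0\beta n,\qquad
\sum_k\|u_k\|^4\ge K-2\Xi .
\end{equation}
We use (\ref{dual}) with
\[
\bZ=t\sum_ku_ku_k^*\otimes Z_k+z(I-\Pi)\otimes I,\qquad
t=\frac{\bar p}{1+\bar pR_0\beta\Delta},\qquad z=\frac{4tv}\mu .
\]
The two parts act on orthogonal subspaces, so their contributions add.

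The first part has norm at most $\theta=tR_0\beta\Delta<1$, and
$t/(1-\theta)=\bar p$. Since $u_k^*s_j=u_k^*u_j$, its contribution is at least
\begin{equation}\label{part1}
t\bar p\sum_{j,k}|u_k^*u_j|^2\Bigl(\tr Z_kW_j-\frac12\tr Z_kZ_j\Bigr)
\ge\frac{t\bar p}2\Bigl[Nv(K-2\Xi)-3R_0\beta\sum_j\eta_j\Bigr]-\mathcal E .
\end{equation}
Here and below, $\mathcal E$ is bounded by a constant times
$\sum_k(|\tr Z_k^2-Nv|+|\tr W_k-N\mu|)$. By (\ref{typical}) its mean is $o(KN)$.

For the second part, $v\le\mu\Delta$ and the choice of $R_0$ give $z\le1/2$ and
$z/(R_0\beta)\le\bar p\mu/4$. Its contribution is therefore at least
\begin{align}
z\bar p\mu N(\Xi-\beta n)-z^2Nn-\mathcal E
&\ge N\Xi z\Bigl[\bar p\mu\Bigl(1-\frac1{R_0}\Bigr)-\frac z{R_0\beta}\Bigr]
-\mathcal E\nonumber\\
&\ge t\bar p\,Nv\,\Xi-\mathcal E .\label{part2}
\end{align}
The terms containing $\Xi$ in (\ref{part1}) and (\ref{part2}) cancel, and what
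remains does not depend on $\cS$. Take expectations and use (\ref{loss}) and
(\ref{pair}). Since $t\bar p\ge p^2/[1+(\mu+R_0\Delta)\beta p]^2$, we obtain the
main result.

\begin{theorem}\label{th:users}
There is $C_*=C_*(\mu,\rho)$ such that, for every fixed $\kappa>0$, $\beta>1$ and
$p>0$, uniformly over $\ln K\le\kappa N^2$,
\begin{equation}\label{main}
\cC_0-\cC_{K,N}\ge\frac{\beta vp^2}{2(1+C_*\beta p)^2}
\bigl(1-C_*\beta\sqrt\kappa\bigr)-o(1).
\end{equation}
\end{theorem}

The leading constant is sharp at low SNR. Indeed, (\ref{blindloss}) and
(\ref{main}) give
\begin{equation}\label{lowsnr}
\cC_{K,N}\le\cC_1+C(\beta,\mu,\rho)\,p^2(p+\sqrt\kappa)+o(1).
\end{equation}
Taking $\kappa$ small in (\ref{main}) and (\ref{lowsnr}), and comparing with
Theorem~\ref{th:many}, determines the number of users needed.

\begin{corollary}
The least $K$ for which the stated inequality holds is $e^{\Theta(N^2)}$ in each
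of the following cases.
\begin{enumerate}
\item $\cC_{K,N}\ge\cC_0-\epsilon$, for $\beta\ge b$, any $p>0$, and any
sufficiently small fixed $\epsilon>0$.
\item $\cC_{K,N}\ge\cC_1+c_0p^2/2$, for any $\beta>1$ and any sufficiently small
fixed $p>0$.
\end{enumerate}
\end{corollary}

\section{Analysis of Limited Feedback}
Let $B=rN^2$ with $r\ge0$ fixed. We begin with the converse, for which we assume
$\mu,\rho\ge1$. Consider a rule that takes at most $e^{KB}$ values and has loss
$\epsilon$.

Let $L'=L'(\cS)$ be the number of eigenvalues of $\cS\cS^*$ that are at least
$\beta/2$. Let $\Pi'$ project onto the other eigenspaces. Using
$\bZ=-(\bar p\beta\mu/2)\,\Pi'\otimes I$ in (\ref{dual}), and $\theta=0$ in
(\ref{scalar}), gives $D(\bY)\ge(\bar p\beta\mu)^2N(L-L')/8-\mathcal E$. Hence
\begin{equation}\label{rank}
\E L'\ge L(1-C\epsilon-o(1)).
\end{equation}

Now fix one matrix $\cS$ of the codebook. Select users $k_1,\ldots,k_{L'}$
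successively, so that $s_{k_l}$ has the largest squared distance $h_l$ from the
span of the earlier selections. The largest distance is at least the average, so
\[
h_l\ge\frac{L'-l+1}{2L},\qquad\sum_l\ln(1/h_l)\le2L .
\]
Let $e_l$ be the resulting Gram--Schmidt vectors, and put
$Y_l=(e_l\otimes I)^*\bY(e_l\otimes I)$. Fischer's determinant inequality gives
$\sum_lD(Y_l)\le D(\bY)$. With the other users held fixed, the map
$(W_{k_l})_l\mapsto(Y_l)_l$ is affine and triangular. Its Jacobian is
$\prod_l(\bar ph_l)^{N^2}$.

We need two estimates, both from the complex Wishart integral
\[
\int_{X\succ0}(\det X)^ne^{-\tr X}\,dX=\pi^{N(N-1)/2}\prod_{a=0}^{N-1}(n+a)!\,.
\]
For $n\ge N$, the bounds $(n+a)!\le n!\,(2n)^a$ and $n!\le e\sqrt n\,(n/e)^n$ give
\begin{equation}\label{integral}
\int_{Y\succ0}e^{-nD(Y)}\,dY\le(C/n)^{N^2/2}.
\end{equation}
For $n=M-N\ge0$, the integrand is at most $(n!)^N$ and $(n+a)!\ge n!\,a!$. The
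standard Wishart density is thus at most $1/\prod_{a<N}a!$. Given $\Phi_k$, the
matrix $W_k$ is Wishart with covariance $\Phi_k^*\Phi_k/S$. Its conditional
density is therefore at most $N^{N^2/2}e^{\xi_k}$, where
\[
\xi_k=CN^2+N\ln^+\bigl(1/\det\Phi_k^*\Phi_k\bigr).
\]
The determinant is distributed as $\prod_{a<N}(G_a/N)$, where $G_a$ is a gamma
variable of shape $S-a\ge1$. It follows that $\E\xi_k\le CN^2$.

Take $n=\theta N$ in (\ref{integral}), with $\theta\ge1$ an integer, and
integrate over the selected users. We find that
\[
T(\cS)=\tfrac12L'N^2\ln\theta-\theta ND(\bY)-\sum_k\xi_k
\quad\text{satisfies}\quad \E e^{T(\cS)}\le e^{CLN^2}.
\]
Summing over the codebook and using Jensen's inequality, the matrix chosen by the
rule has $\E T\le KB+CLN^2$. We divide by $LN^2$ and use (\ref{rank}) and
$\ln\theta\le\theta$ to get
\[
\tfrac12\ln\theta-C\theta(\epsilon+o(1))\le\beta r+C .
\]
The choice $\theta=\lceil e^{2\beta r+2C+2}\rceil$ proves
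$\epsilon\ge ce^{-2\beta r}-o(1)$, with $c$ independent of $r$.

We turn to the construction, for which $\beta\ge2b$ is an integer. For
independent Haar unitaries let
\[
\varpi(\delta)=\Pr\Bigl\{\Bigl\|\sum_{j=1}^\beta U_j(\Lambda-\mu I)U_j^*\Bigr\|_2
\le\delta\sqrt N\Bigr\}.
\]
We shall show that, for fixed $0<\delta<1$ and large $N$,
\begin{equation}\label{smallball}
\varpi(\delta)\ge(c\delta)^{N^2},
\end{equation}
with $c$ independent of $\delta$. The exponent must be $N^2$, whereas forcing
every rotation to lie near one exact solution would give a multiple of $N^2$.

We use the hive description of sums of Hermitian matrices \cite{KT,CZ}. Suppose
that two independent Haar-rotated matrices have simple spectra $\alpha$ and
$\alpha'$. On the hyperplane fixed by the trace, the ordered spectrum $\gamma$ of
their sum has density
\[
c_N\frac{\mathcal V(\gamma)}{\mathcal V(\alpha)\mathcal V(\alpha')}
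\operatorname{vol}\mathcal H(\alpha,\alpha';\gamma).
\]
Here $c_N$ depends only on $N$, and $\mathcal V$ is the Vandermonde product. The
hive polytope $\mathcal H$ has $(N-1)(N-2)/2$ variables. It is defined by
inequalities that are jointly linear in these variables and in
$\alpha,\alpha',\gamma$. Its convexity is also the basis of the large deviation
analysis in \cite{NS}.

Let $X$ be a sum of $m$ independent Haar conjugates of $\Lambda-\mu I$. Apply
the formula to its successive partial sums. The intermediate Vandermonde factors
cancel, and the last is proportional to the volume of a Gelfand--Tsetlin
polytope. Thus $\spec X$ is a linear image of a uniform point in a convex
polytope of dimension at most $mN^2$. If $y_1$ is an attainable spectrum,
contracting the polytope toward a point above $y_1$ gives
\begin{equation}\label{contract}
\Pr\{\spec X\in\tau\mathcal B+(1-\tau)y_1\}
\ge\tau^{mN^2}\Pr\{\spec X\in\mathcal B\}
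\end{equation}
for every Borel set $\mathcal B$ and $0<\tau<1$. The same holds for $-X$.

Split the $\beta$ summands into two sums $X$ and $X'$, each with at least $b$
terms. Put $y=\E\spec X$ and $y'=\E\spec(-X')$. By asymptotic freeness \cite{V},
each spectrum lies within Euclidean distance $\delta\sqrt N/4$ of its mean with
probability at least $1/2$. By Lemma~\ref{lem:sum}, $y'/\beta$ is attainable for
$X$, and $y/\beta$ is attainable for $-X'$.

Use (\ref{contract}) with these two points and $\tau=1/(1+\beta)$. With
probability at least $c^{N^2}$, both $\spec X$ and $\spec(-X')$ then lie within
$\delta\sqrt N/4$ of the same vector $y_*=\tau(y+y')$. Given the spectra, the
eigenvector matrices are independent and Haar distributed.

The conjugates of $\mathrm{diag}(y_*)$ lie in a ball of radius $C\sqrt N$ in a
real space of dimension $N^2$. This ball can be partitioned into
$(C/\delta)^{N^2}$ cells of diameter $\delta\sqrt N/2$. By Cauchy--Schwarz, two
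independent Haar conjugates fall in the same cell with probability at least
$(\delta/C)^{N^2}$. In that case $\|X+X'\|_2\le\delta\sqrt N$, which proves
(\ref{smallball}).

To build the codebook, fix $N$ and let $K\to\infty$. Label each user by the cell
containing $U_k$ in a fine finite partition of the unitary group. Let $\mathsf P$
be the law of a label. Let $\mathsf Q$ be the joint law of $\beta$ labels given
the event that defines $\varpi(\delta)$. That event is invariant under a common
rotation, so every marginal of $\mathsf Q$ is $\mathsf P$. Moreover,
$\mathrm{KL}(\mathsf Q\,\|\,\mathsf P^{\otimes\beta})\le\ln(1/\varpi(\delta))$.

Divide the users into $\beta$ classes of size $L$. A matching forms $L$ groups,
each containing one user from each class, and gives each group its own chip.
With probability tending to one, the class types approach $\mathsf P$. There is
then a joint type with those marginals that approaches $\mathsf Q$. By the method
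of types, a uniformly random matching has this joint type with probability at
least $\varpi(\delta)^Le^{-o(L)}$. If $\beta B>\ln(1/\varpi(\delta))$, a list of
$\lfloor e^{KB}\rfloor$ independent random matchings contains such a matching
with probability tending to one. Some fixed list does at least as well.

If the partition is fine enough, all but $o(L)$ groups of this matching satisfy
$\|\sum U_k\Lambda U_k^*-\beta\mu I\|_2\le2\delta\sqrt N$. Each of them
contributes at least $N(\cC_0-2p^2\delta^2)$, and the others contribute a
nonnegative amount. By (\ref{smallball}) we may take $\delta=2e^{-\beta r}/c$
whenever this is less than one. For the remaining bounded range of $r$, the loss
is at most $\cC_0$. Together with (\ref{replace}), this proves the following.

\begin{theorem}\label{th:feedback}
Let $\mu,\rho\ge1$, and let $\beta\ge2b$ be an integer. There are $c_1,c_2>0$,
depending only on $\beta,\mu,\rho,p$, such that for every $r\ge0$,
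\[
c_1e^{-2\beta r}\le\liminf_{N\to\infty}\inf_K\bigl[\cC_0-\cC_{K,N}(rN^2)\bigr]
\le\limsup_{N\to\infty}\limsup_{K\to\infty}\bigl[\cC_0-\cC_{K,N}(rN^2)\bigr]
\le c_2e^{-2\beta r}.
\]
The upper bound is attained by assigning orthogonal sequences to groups of
$\beta$ users.
\end{theorem}

\section{Numerical Evaluation}
We take $M=S=N$, as in the first figure of \cite{TT}. In this case the load
condition in Theorem~\ref{th:many} can be made explicit. The law $\nu$ is the
Fuss--Catalan law, which has mean one and a decreasing density on $(0,27/4)$, as
its parametrization in \cite{HM} shows. Wang and Wang \cite{WW} proved the
following: if a law has a monotone density on $[0,a]$ and mean in
$[a/m,\,a-a/m]$, then $m$ variables with that law can be coupled to have a
constant sum. This applies with $m=7$. Sampling the coupling gives permutation
matrices $V_j$ with $\|\sum_{j\le7}V_j\Lambda V_j^*-7I\|_1=o(N)$. Hence
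$\beta\ge7$ may replace $\beta\ge b$ in Theorem~\ref{th:many} and the corollary.

Formula (\ref{C1}) becomes
$\cC_1=-\ln(1-\beta x_*)-2\beta[x_*+\ln(1-x_*)]$. For $\beta=7$ and
$p=10$, the values in bits per chip and antenna are as follows.

\begin{center}
\begin{tabular}{lc}
\hline
Random spreading (formula of \cite{TT}) & 5.84\\
Optimal spreading, many antennas first ($\cC_1$) & 5.94\\
Optimal spreading, many users first ($\cC_0$) & 6.15\\
\hline
\end{tabular}
\end{center}

As $p\to\infty$ the three losses tend to $3\psi$, $2\psi$ and $0$ nats, where
$\psi=1+(\beta-1)\ln(1-1/\beta)$. Thus one third of the loss of random spreading
can be removed without channel knowledge. Removing almost all of the remainder,
at any fixed SNR, takes $e^{\Theta(N^2)}$ users.

\section{Conclusion}
For Gaussian data, Gaussian steering matrices and load $\beta>1$, we showed that
the optimal spectral efficiency of MIMO-CDMA depends on the order of the
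many-user and many-antenna limits. At high load, channel-dependent spreading
attains the bound $\ln(1+\beta\mu p)$ in the many-user order, and no choice of
sequences approaches it with $e^{o(N^2)}$ users. For full-rank channels and large
integer loads we also found the exact exponent of the loss under limited
feedback.

One case remains open. For unrestricted sequences with $K$ at least of order
$N^2$ and $\ln K=o(N^2)$, we have not proved that the optimum tends to $\cC_1$.
In this range we have shown that it stays bounded away from $\cC_0$, and that it
exceeds $\cC_1$ by at most $O(p^3)$ at low SNR.

\end{document}
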